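# FREEZE AND COMPENSATE: ROUND-TO-NEAREST PAYS FOR THE LIGHTEST BASIS, STOCHASTIC ROUNDING FOR A RANDOM ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The exact precision floors known for sign descent with floating-point weights treat each weight in isolation. In that setting round-to-nearest (RN) and stochastic rounding (SR) have the same floor, and the error of a frozen weight is permanent. We ask what a frozen weight costs when other weights can compensate for it. We answer exactly, for convex quadratics of any rank, in the limit of long mantissas.

Give each column of the Hessian the grid spacing of its weight. With a halving learning rate, the expected final loss under RN is an explicit constant times the total spacing of the *lightest basis* of columns. Under SR, with the best schedule, it is the same constant times the mean total spacing of a *random basis*, drawn from the determinantal measure. On a graph, these are the minimum and the uniform spanning tree. For signSGD, annealed RN is therefore never worse than SR. On a generic rank-$r$ problem with $d$ uniformly distributed weights it is better by a factor $\Theta(d/r)$.

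No decreasing schedule improves on the RN formula by more than a factor of two, but a cyclic schedule can improve on it by any factor. The analysis includes momentum and gives exact floor constants for Lion under both rounding rules.

## 1 INTRODUCTION

When weights are stored in low precision without a master copy, RN discards every update smaller than half the grid spacing. The usual remedy is SR, which preserves small updates in expectation (Gupta et al., 2015; Li et al., 2017).

The sharpest comparison of the two rules is in *Freeze or Dither* (Anonymous, 2027), which we cite as [FD]. Consider a one-dimensional quadratic with curvature $L$, gradient noise $\sigma$ and grid spacing $u$. [FD] shows that sign descent has mean squared error $C^\star u\sigma/L$ to leading order under either rule, where $C^\star=\sqrt{\pi/2}/2$. On separable problems these floors add up to an "$\ell_1$ law", proportional to $\sum_i u_i$.

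Separability leaves out a consequence of the floating-point grid. Large weights have coarse spacing, so as the learning rate decays RN freezes them first. The small weights keep training, and in a coupled problem they can repair what the large ones left behind. Under SR nothing freezes, and the coarse weights inject noise until the end.

For example, take $f=\frac12(x_1+x_2-b)^2$ near $x=(1.5,\,0.02)$, where $u_1=64u_2$. Annealed RN turns out to pay for $u_2$ alone. SR pays for $(u_1+u_2)/2$, which is $32.5$ times more.

**This paper.** We ask *which weights the final loss pays for*. One principle gives the answer: *under RN, a weight is paid for only if the weights that freeze after it cannot replace it.* Table 1 collects the results.

**(1) The lightest basis (Section 4).** Under RN, halving the learning rate carries out the greedy algorithm on the columns of the Hessian. The final loss is proportional to $U_{\min}$, the least total spacing of a basis (Theorem 4.1). Cosine and linear decay do at least as well.

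**(2) A random basis (Section 5).** The best SR schedule pays $U_{\det}$, the mean total spacing of a determinantal basis (Theorem 5.1). For signSGD, RN is strictly better as soon as some minimal dependent set of columns involves two binades of different spacing. On generic problems, each doubling of the number of weights is worth one mantissa bit under RN and nothing under SR.

**(3) Other schedules (Section 6).** Decreasing schedules pay at least $U_{\min}/2$, and this is sharp. Cyclic schedules can pay far less. We prove a lower bound for all schedules and match it within a factor $3/2$ on a family of instances.

**(4) Momentum (Section 7).** Both formulas hold for Signum and Lion with explicit constants. In one dimension this supplies the Lion floor that [FD] leaves open.

Table 1: **Expected final loss of signSGD**, to leading order, in units of $C^\star\sigma/2$.

| Rounding | Schedule | Loss | Result |
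|---|---|---|---|
| SR | best possible | $U_{\det}$ | Theorem 5.1 |
| RN | halving | $U_{\min}\le U_{\det}$ | Theorem 4.1 |
| RN | any slow decay | between $U_{\min}/2$ and $U_{\min}$ | Theorem 4.1 |
| RN | cyclic | can be any small fraction of $U_{\min}$ | Proposition 6.2 |

## 2 RELATED WORK

**Floors under rounding.** We take from [FD] the storage model, the constant $C^\star$, and the reduction of rounded sign steps to lattice moves. Li & De Sa (2019) and Ozkara et al. (2025) give upper bounds for training with SR. Kim & Park (2026) study gradient descent with SR on coupled quadratics over a fixed-point grid of spacing $\Delta$. They obtain error $O(\Delta^2r)$ for a class of rank-$r$ Hessians. On a fixed-point grid all bases have the same total spacing, so the distinction studied here does not arise.

**Sign methods.** For signSGD (Bernstein et al., 2018) in exact arithmetic, Compagnoni et al. (2024) compute the stationary covariance of a diffusion model with diagonal Hessian. Xiao et al. (2024) derive high-dimensional risk curves. Singh et al. (2026) study cooldown using an exact one-dimensional stationary law. Our linearization follows the standard approach to small-step stochastic approximation (Kushner & Yin, 2003), and our momentum constant uses the arcsine law (Van Vleck & Middleton, 1966).

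**Sequential quantization.** Fixing some weights and compensating with the rest is an established design. Incremental network quantization fixes large weights first and retrains the others (Zhou et al., 2017). GPTQ compensates through the Hessian (Frantar et al., 2023) and is a form of Babai's nearest-plane algorithm (J. Chen et al., 2025). We show that ordinary RN training does this unprompted, and we compute the resulting loss. The facts we use about greedy and determinantal bases are classical (Edmonds, 1971; Lyons, 2003).

## 3 SETUP

**Storage and objective.** Let $\mathbb F_M$ be the floating-point numbers with $M$ mantissa bits and unbounded exponent, and put $\epsilon=2^{-M}$. The spacing on the binade $2^e\le|x|<2^{e+1}$ is $2^e\epsilon$. We minimize
$$f(x)=\tfrac12|Ax-b|^2,\qquad A\in\mathbb R^{r\times d}\text{ of rank }r\ge1 .$$
Every nonconstant convex quadratic with minimum zero has this form. The columns $a_1,\dots,a_d$ of $A$ have the same linear dependencies as the columns of the Hessian.

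**Optimizers.** Gradients are $g_t=\nabla f(x_t)+\sigma\xi_t$, with $\xi_t$ i.i.d. $\mathcal N(0,R)$ and $R$ a correlation matrix. We take $R=I$ except in Lemmas 3.1–3.2 and Proposition 5.4. The update is
$$x_{t+1}=Q(x_t-\eta_ts_t),\qquad s_t=\operatorname{sign}\Big(\sum_{j=0}^tw_jg_{t-j}\Big).\tag{1}$$
Here $Q$ is coordinatewise RN or SR, and SR uses independent draws. The filter weights $w_j\ge0$ sum to one and decay geometrically. SignSGD is the case $w_0=1$. Signum and Lion, with exactly stored momentum, are also of this form. Define
$$\tau^2=\sum_jw_j^2,\qquad \rho_j=\tau^{-2}\sum_iw_iw_{i+|j|},\qquad \Gamma=\frac2\pi\sum_{j\in\mathbb Z}\arcsin\rho_j\ \ge1 .$$
For signSGD, $\tau=\Gamma=1$. With $\Phi$ the normal distribution function, let
$$\psi(h)=2\Phi\big(h/(\sigma\tau)\big)-1,\qquad c=\psi'(0)=\frac1{2C^\star\sigma\tau}.$$

**The minimizer reached.** Fix any $x^\circ\in\mathbb R^d$ and start from $x_0=\mathrm{RN}(x^\circ)$. The mean flow $\dot x=-\psi(\nabla f(x))$ from $x^\circ$ converges to a minimizer $\mu$ (Appendix A.1). We assume that no $|\mu_i|$ is zero or a power of two, and write $u_i=2^{\lfloor\log_2|\mu_i|\rfloor}\epsilon$ for the spacing there. Fix a power of two $W_0$ larger than the supremum of $\|x\|_\infty$ along the flow.

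All limits are as $M\to\infty$ with these data fixed. This is the regime $uL/\sigma\to0$ in which the constant of [FD] is attained.

**Schedules.** Put $\eta_0=W_0\epsilon$ and $t_0=M^22^M$. A deterministic schedule $(\eta_t)_{t<T}$ is *admissible* if:

- it begins with a warm-up of $2t_0$ steps of size $\eta_0$;
- $0\le\eta_t\le\eta_0$ throughout, and $T\le2^{M+o(M)}$;
- when the optimizer has momentum, it is non-increasing.

An *annealing* is a non-increasing admissible schedule. It is *slow* if, for every $i$, it spends $\omega(2^M)$ steps in $(u_i/2,u_i]$. Cosine or linear decay to zero over $\omega(2^M)$ steps is slow. A *halving* schedule is a slow annealing whose steps are powers of two.

The *cost* of a run is its normalized expected final loss,
$$\mathcal C=\frac{\mathbb Ef(x_T)}{\frac12C^\star\sigma\tau}=4c\,\mathbb Ef(x_T).$$
In these units the one-dimensional floor of [FD] is $u$.

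**Bases.** A *basis* is a set $B$ of $r$ indices whose columns are linearly independent. Let $u(B)=\sum_{i\in B}u_i$, and define
$$U_{\min}=\min_Bu(B),\qquad U_{\det}=\sum_B\frac{\det(A_B)^2}{\det(AA^\top)}\,u(B).$$
The coefficients in $U_{\det}$ sum to one by the Cauchy–Binet formula. The *bottleneck spacing* $u^\star$ is the least $v$ for which $\{a_i:u_i\le v\}$ spans $\mathbb R^r$.

**Realized steps.** Near $\mu$, weight $i$ moves by $\ell_{t,i}$, the result of rounding $\eta_t$ to $u_i\mathbb Z$ by the rule $Q$. At an exact tie we let RN make the shorter move. Under any other tie rule, a slightly smaller step produces the same moves. So RN freezes weight $i$ exactly when $\eta_t\le u_i/2$. Put
$$D_t=\operatorname{diag}(\mathbb E\ell_{t,i}),\qquad N_t=D_tSD_t+\operatorname{diag}(\operatorname{Var}\ell_{t,i}),\qquad S=\frac2\pi\sum_{j\in\mathbb Z}\arcsin(\rho_jR),$$
with the arcsine taken entrywise. For $R=I$ we have $S=\Gamma I$.

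**Lemma 3.1** (covariance recursion)**.** *Let $P_t=I-cAD_tA^\top$, and define*
$$\Theta_0=0,\qquad \Theta_{t+1}=P_t\Theta_tP_t+2c\,AN_tA^\top.\tag{2}$$
*For every admissible schedule and either rounding rule, the run (1) on $\mathbb F_M^d$ has $\mathcal C=\operatorname{tr}\Theta_T+o(\epsilon)$.*

**Lemma 3.2** (comparison)**.** *Suppose $\theta_-D_t\preceq N_t\preceq\theta_+D_t$ for $t'\le t<t''$, where $0\le\theta_\pm=O(\epsilon)$. Let $\Psi=P_{t''-1}\cdots P_{t'}$. Then, up to errors of norm $o(\epsilon)$,*
$$\theta_-(I-\Psi\Psi^\top)\ \preceq\ \Theta_{t''}-\Psi\Theta_{t'}\Psi^\top\ \preceq\ \theta_+(I-\Psi\Psi^\top).$$
*Moreover, $\Theta_t=O(\epsilon)$ uniformly in $t$.*

Both lemmas are proved in Appendix A. It helps to read $\theta_\pm$ as temperatures: the moving weights drive the residual $Ax-b$, within the span of their columns, toward their own temperature.

## 4 ROUND-TO-NEAREST AND THE LIGHTEST BASIS

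**Theorem 4.1** (lightest-basis law)**.** *Under RN:*

*(a) every halving schedule has $\mathcal C=(1+o(1))\,\Gamma U_{\min}$;*

*(b) every slow annealing has $\mathcal C\le(1+o(1))\,\Gamma U_{\min}$;*

*(c) every annealing has $\mathcal C\ge(\frac12-o(1))\,\Gamma U_{\min}$.*

*Proof idea* (Appendix B). While the step is a power of two $v$, all weights with $u_i\le v$ move by exactly $v$ and all others are frozen. The residual therefore equilibrates at a single temperature on the span of the moving columns. When the step halves, that span may shrink. The directions it loses keep their current error, and the remaining directions cool further. Each lost dimension costs $\Gamma v$, and adding these costs is the greedy computation of $U_{\min}$.

Given the spacings, the value in (a) depends on the Hessian only through which sets of columns are independent. Eigenvalues and angles affect how long the schedule must be, but not the leading-order loss.

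If $r=d$ there is one basis, and $U_{\min}=\sum_iu_i$. So the $\ell_1$ law of [FD], stated for the loss, extends to every positive definite Hessian. [FD] finds that RN cannot attain this law with one constant step shared across widely different scales. A shared *decaying* step does attain it.

## 5 STOCHASTIC ROUNDING, RANDOM BASES, AND THE SEPARATION

**Theorem 5.1** (random-basis law)**.** *Under SR, every admissible schedule has*
$$\mathcal C\ \ge\ (1-o(1))\,U_{\det},\qquad\text{and}\qquad U_{\det}=\sum_iu_i\,a_i^\top(AA^\top)^{-1}a_i .$$
*For signSGD, every slow annealing attains this bound. For any filter, suppose the schedule ends with $T'$ steps of constant size $\eta\le\min_iu_i$, where $\eta T'\to\infty$. Then*
$$\mathcal C=U_{\det}+(\Gamma-1)\,r\eta+o(\epsilon).\tag{3}$$

*Proof idea* (Appendix C). SR gives all weights the same mean step, while weight $i$ has temperature at least $u_i$. A smaller step slows all weights equally. No schedule can therefore reduce the share of the loss that is due to the coarse weights.

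A *circuit* is a minimal linearly dependent set of columns.

**Corollary 5.2** (RN dominates SR for signSGD)**.** *To leading order, signSGD under RN with any slow annealing is at least as good as signSGD under SR with any admissible schedule. With a halving schedule, RN ties the best SR schedule if and only if $u_i$ is constant on every circuit.*

The condition holds when the Hessian is positive definite, since there are no circuits. It also holds when all weights have the same spacing. These two cases include the settings in which [FD] finds the two rules equivalent.

**Corollary 5.3** (redundancy buys mantissa bits)**.** *Suppose every $r$ columns of $A$ are independent, and average over $\mu$ uniform on $[-1,1]^d$. Then $\mathbb EU_{\det}=r\epsilon/3$ and*
$$\frac23\cdot\frac{d+1}{r+1}\ \le\ \frac{\mathbb EU_{\det}}{\mathbb EU_{\min}}\ \le\ \frac43\cdot\frac{d+1}{r+1}.$$

For signSGD, SR thus needs $\log_2(d/r)\pm O(1)$ more mantissa bits to match annealed RN.

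Sparse problems show the same effect. Let $A$ be the signed incidence matrix of the complete graph on $n$ vertices, with one row deleted. The bases are the spanning trees, and the determinantal measure on them is uniform. With $\mu$ as above, $\mathbb EU_{\det}=(n-1)\epsilon/3$. For uniform $[0,1]$ edge lengths, the expected length of the minimum spanning tree tends to $\zeta(3)$ (Frieze, 1985). Since $u_i\le|\mu_i|\epsilon$, we get $\mathbb EU_{\min}\le(\zeta(3)+o_n(1))\epsilon$. The SR floor grows linearly in $n$, while the RN floor stays bounded.

Gradient noise in a redundant model is usually correlated across coordinates. Only the correlations among the finest weights enter the RN bound.

**Proposition 5.4** (correlated noise)**.** *Let $R$ be any correlation matrix, and let $R_F$ be its principal submatrix on $F=\{i:u_i\le u^\star\}$. Under RN, every slow annealing has*
$$\mathcal C\le(1+o(1))\,\|R_F\|\,\Gamma U_{\min}.$$
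*Under SR, the lower bound of Theorem 5.1 still holds if $ARA^\top\succeq\frac\pi2AA^\top$.*

For example, take unit columns and add isotropic noise to the target $b$, so that $R=A^\top A$. The SR condition becomes $AA^\top\succeq\frac\pi2I$, for a matrix whose mean eigenvalue is $d/r$. The RN factor is $\|A_F\|^2$.

## 6 BEYOND ANNEALING: CYCLIC SCHEDULES

In this section the optimizer is signSGD. Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}\{a_i:u_i<u^\star\}$. Define
$$\alpha=\min\big\{|\Pi a_i|/|a_i|:\ \Pi a_i\ne0\big\}.$$
A small $\alpha$ means that the finer weights can almost, but not exactly, replace some coarse weight.

**Theorem 6.1** (bottleneck floor)**.** *Every admissible schedule, under either rounding rule, has $\mathcal C\ge(\frac23-o(1))\,\alpha^2u^\star$.*

**Proposition 6.2** (sharpness)**.** *For every $\alpha\in(0,1)$ and $\delta>0$ there is an instance with $d=r=2$ and this value of $\alpha$ on which, under RN and for large $M$:*

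*(a) some slow annealing has $\mathcal C\le\big(\frac{1+\alpha^2}2+\delta\big)u^\star$;*

*(b) some cyclic schedule has $\mathcal C\le(\alpha^2+\delta)u^\star$.*

On this instance $U_{\min}=U_{\det}>u^\star$. Taking $\alpha$ and $\delta$ small shows that the constant $\frac12$ in Theorem 4.1(c) is sharp. It also shows that a cyclic RN schedule can beat every annealing, and every SR schedule, by an arbitrarily large factor.

The schedule in (b) takes many small steps between occasional large ones. This keeps the fine weight cold while the coarse weight is still moving. The averaged dynamics is a linear system with two temperatures, of the kind known as a Brownian gyrator (Filliger & Reimann, 2007). The proofs are in Appendix D.

## 7 MOMENTUM: THE CONSTANT FOR LION

Lion (X. Chen et al., 2023) has $w_0=1-\beta_1$ and $w_j=\beta_1(1-\beta_2)\beta_2^{j-1}$ for $j\ge1$. Setting $d=r=1$ in Theorem 4.1(a) and in (3) gives the following.

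**Corollary 7.1** (one-dimensional floors with momentum)**.** *On $f=\frac L2(x-\mu)^2$, the final mean squared error is, to leading order,*
$$C^\star\tau\,\Gamma\,\frac{u\sigma}L\quad\text{under RN with halving,}\qquad C^\star\tau\Big(1+(\Gamma-1)\frac\eta u\Big)\frac{u\sigma}L\quad\text{under SR as in (3).}$$

For the default parameters $(\beta_1,\beta_2)=(0.9,0.99)$ we have $\tau\approx0.1186$ and $\rho_j\approx0.3504\cdot0.99^{|j|-1}$ for $j\ne0$. Hence $\Gamma\approx45.9$, and the RN constant is $3.41$.

[FD] measures constants of $2.90$–$3.35$ under RN and $1.03$–$1.08$ under SR, for $8\le M\le12$. It does not list the parameters of that experiment. With the defaults, our SR formula gives $1.08$ at $\eta=0.3u$. The formula also shows that the RN/SR ratio, measured there as about three, depends on the SR step and tends to $\Gamma$ as $\eta/u\to0$.

Momentum therefore favours SR, and redundancy favours RN. Halving RN beats the best SR schedule to leading order exactly when $U_{\det}/U_{\min}>\Gamma$. For default Lion in the setting of Corollary 5.3, RN has the lower average cost once $(d+1)/(r+1)\ge69$.

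## 8 DISCUSSION

Freezing stops a weight from learning, and it also stops that weight from adding noise. When other weights can take over its role, only the second effect remains. The floating-point grid freezes weights from coarsest to finest, which is the order in which the greedy algorithm discards them.

**Limitations.** The results are for quadratics, Gaussian noise and deterministic schedules, in the limit $M\to\infty$ for a fixed instance. The proof needs each weight to stay in its binade after the warm-up. That requires more bits when the smallest weights are very small, so we do not claim the full factor $d/r$ at bf16. The horizon bound excludes runs long enough for diffusion along the minimizers to change the binades. We have not determined the best non-monotone schedule for a general instance, and we report no experiments.

## A PROOFS FOR SECTION 3

Constants $C,\kappa>0$ depend only on the fixed data. Since $\eta_0$ is a multiple of every $u_i$, we have $0\le\ell_{t,i}\le\eta_0$, and $\ell_{t,i}=\eta_0$ during the warm-up. For large $M$ it follows that $0\preceq P_t\preceq I$. A product of $t_0$ warm-up factors $P_t$ has norm at most $e^{-\kappa M^2}$.

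Write $\Psi_t=P_{T-1}\cdots P_{t+1}$. Then (2) gives
$$\Theta_T=2c\sum_{t<T}\Psi_tAN_tA^\top\Psi_t^\top.\tag{4}$$

### A.1 Proof of Lemma 3.1

Put $z_t=Ax_t-b$ and $n=M^2$. Let $\mathcal F_t$ be generated by the noise and rounding draws before step $t$.

Write $X=\tilde O(\epsilon^a)$ if $\|X\|_{L^q}=O(\epsilon^{a-\delta})$ for all $q<\infty$ and $\delta>0$, uniformly in any time index. Since $T=\tilde O(\epsilon^{-1})$, taking a maximum over $t\le T$ preserves such a bound. An event is *negligible* if its probability is $O(\epsilon^q)$ for every $q$.

We use Burkholder's (1973) inequality. For martingale differences $X_j$ and $q\ge2$,
$$\Big\|\sum_jX_j\Big\|_{L^q}\le C_q\Big(\Big\|\sum_j\mathbb E[|X_j|^2\mid\text{past}]\Big\|_{L^{q/2}}^{1/2}+\big\|\max_j|X_j|\big\|_{L^q}\Big).$$
Suppose the $X_t$ are uniformly bounded and $\mathcal F_{t+1}$-measurable, with $\mathbb E[X_t\mid\mathcal F_{t-n}]=0$. Each residue class of $t$ modulo $n+1$ is then a martingale difference sequence. So for $0\le a\le1$ and any time interval,
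$$\mathbb E[|X_t|^2\mid\mathcal F_{t-n}]=\tilde O(\epsilon^a)\quad\Longrightarrow\quad\epsilon\sum_tX_t=\tilde O(\epsilon^{(1+a)/2}).\tag{5}$$

**Step 1: an auxiliary run.** During the warm-up, round to $\mathbb F_M\cup\eta_0\mathbb Z$. This grid equals $\mathbb F_M$ on $[-2W_0,2W_0]$, and its spacing never exceeds $\eta_0$. After the warm-up, set $x_{t+1}=x_t-\ell_t\odot s_t$. The $\ell_{t,i}$ are independent of each other and of the noise. Under SR this is the correct law near $\mu$, because the length of a rounded move does not depend on its direction. Steps 2–5 concern this run.

The warm-up rounding errors total at most $2\eta_0$ in each coordinate. To see this, let $\nu(x)$ be the largest power of two, capped at $\eta_0$, of which $x$ is an integer multiple. Adding $\pm\eta_0$ preserves $\nu$. If the result is off the grid, the local spacing $v\le\eta_0$ exceeds $\nu$. Rounding then makes an error below $v$ and raises $\nu$ to at least $v$. Successive errors are therefore bounded by distinct powers of two, each at most $\eta_0$.

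**Step 2: drift and noise.** For $t\ge n$ put
$$h_t=A^\top z_{t-n},\qquad \chi_t=\Big(\sum_{j\le n}w_j^2\Big)^{-1/2}\sum_{j\le n}w_j\xi_{t-j},\qquad s_t^\circ=\operatorname{sign}(h_t+\sigma\tau\chi_t).$$
The vector $\chi_t$ has standard normal coordinates and is independent of $\mathcal F_{t-n}$.

Every move has length $O(\epsilon)$, and the filter tail beyond $n$ is $O(e^{-\kappa n})$. Hence, outside a negligible event, the arguments of $s_t$ and $s_t^\circ$ differ by at most $Cn\epsilon$ for all $t\ge n$. A mismatch in coordinate $i$ then requires $|h_{t,i}+\sigma\tau\chi_{t,i}|\le Cn\epsilon$. Given $\mathcal F_{t-n}$, this has probability $O(n\epsilon)$. Applying (5) with $a=1$ to the centred indicators shows that the total number of mismatches is $\tilde O(1)$.

Let $\zeta_t=\ell_t\odot s_t^\circ-D_t\psi(h_t)$ for $t\ge n$, and $\zeta_t=0$ otherwise. Then $\mathbb E[\zeta_t\mid\mathcal F_{t-n}]=0$ and
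$$x_{t+1}=x_t-D_t\psi(A^\top z_t)-\zeta_t-e_t,\qquad\sum_{t<T}|e_t|=\tilde O(\epsilon).\tag{6}$$
The remainder $e_t$ collects the first $n$ steps, the warm-up rounding errors, the mismatches, and the terms $D_t(\psi(h_t)-\psi(A^\top z_t))=O(n\epsilon^2)$. By (5) with $a=0$,
$$Y_t:=\sum_{j<t}(\zeta_j+e_j)=\tilde O(\epsilon^{1/2}).$$

**Step 3: tracking the mean run.** Define $\bar x_0=x_0$ and $\bar x_{t+1}=\bar x_t-D_t\psi(A^\top\bar z_t)$, where $\bar z_t=A\bar x_t-b$.

For large $M$, the map $G_t(z)=z-AD_t\psi(A^\top z)$ has a symmetric Jacobian with spectrum in $[0,1]$. It is therefore nonexpansive, and it fixes $0$. By (6), $\tilde z_t=z_t+AY_t$ satisfies $\tilde z_{t+1}=G_t(\tilde z_t)+O(\epsilon|Y_t|)$. Summing these errors gives $z_t-\bar z_t=\tilde O(\epsilon^{1/2})$. Substituting back into (6) gives $x_t-\bar x_t=\tilde O(\epsilon^{1/2})$.

On bounded sets $\psi(h)/h$ is bounded below by a positive constant, and $AA^\top\succ0$. So $|\bar z_t|\le C(1-\kappa\epsilon)^t$ during the warm-up. For the same reason the residual of the mean flow decays exponentially. The flow thus has finite length and converges to a minimizer $\mu$.

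During the warm-up, $\bar x_t$ is the Euler scheme for this flow with step $\eta_0$. It converges to the flow on bounded intervals of flow time. The remaining lengths of both paths decay exponentially in flow time, so the convergence is uniform. For $t\ge t_0$ we have $|\bar z_t|\le Ce^{-\kappa M^2}$, and so $\bar x_t=\mu+o(1)$ uniformly.

Two conclusions follow. First, $z_t$ and $h_t$ are $\tilde O(\epsilon^{1/2})$ for $t\ge t_0$. Second, outside a negligible event, the run stays in $(-W_0,W_0)^d$ during the warm-up, and afterwards stays in a fixed compact subset of the open binades of $\mu$.

**Step 4: linearization.** Put $\hat s_t=\operatorname{sign}\chi_t$. Given $\mathcal F_{t-n}$, the probability that $s_t^\circ\ne\hat s_t$ is $O(|h_t|)$. So for $t\ge t_0$, the vectors $X_t=\epsilon^{-1}\Psi_tA(\zeta_t-\ell_t\odot\hat s_t)$ satisfy the hypotheses of (5) with $a=\frac12$. Also $\psi(A^\top z)=cA^\top z+O(|z|^3)$. Multiplying (6) by $A$ and iterating from time $t_0$ gives
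$$z_T=-\sum_{t_0\le t<T}\Psi_tA(\ell_t\odot\hat s_t)+\tilde O(\epsilon^{3/4}).\tag{7}$$
The initial term $\Psi_{t_0-1}z_{t_0}$ is absorbed in the error, because $t_0$ warm-up steps remain.

**Step 5: covariance.** By the arcsine law, $S_j:=\mathbb E\hat s_t\hat s_{t+j}^\top=\frac2\pi\arcsin(\rho_j'R)$, where $\rho'$ is the autocorrelation of the truncated filter. We have $S_j=0$ for $|j|>n$. Since $\arcsin$ is Hölder continuous, $\sum_jS_j=S+O(e^{-\kappa n})$.

With $L_t=\Psi_tAD_t$, the second moment of the sum in (7) is
$$\sum_{t,t'}L_tS_{t'-t}L_{t'}^\top+\sum_t\Psi_tA\operatorname{diag}(\operatorname{Var}\ell_{t,i})A^\top\Psi_t^\top .$$
For signSGD only the terms $t=t'$ occur in the double sum. With momentum, each entry of $D_t$ is monotone in $t$, and $\|\Psi_{t+1}-\Psi_t\|=O(\epsilon)$. Hence $\sum_t\|L_{t+1}-L_t\|=\tilde O(\epsilon)$. Replacing $L_{t'}$ by $L_t$, and completing the sum over $t'$ at both ends, then costs $\tilde O(\epsilon^2)$.

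The terms $t<t_0$ of (4) total $O(e^{-\kappa M^2})$. The second moment is therefore $\Theta_T/(2c)+o(\epsilon)$. The error in (7) contributes $\tilde O(\epsilon^{5/4})$. So the auxiliary run satisfies
$$4c\,\mathbb Ef(x_T)=2c\,\mathbb E|z_T|^2=\operatorname{tr}\Theta_T+o(\epsilon).$$

**Step 6: return to floating point.** By Step 3, the auxiliary and floating-point runs can be coupled to agree outside a negligible event. By Cauchy–Schwarz, it suffices to show $\|x_T\|_{L^4}\le2^{o(M)}$ for both runs. This is immediate for the auxiliary run. It also holds under RN, where each coordinate moves by at most $2\eta_t$.

Under SR, let $y=x_{t,i}-\eta_ts_{t,i}$ and let $e$ be the rounding error. Given $y$, we have $\mathbb Ee=0$ and $|e|\le\epsilon|y|$. Since $y$ is within $\eta_t$ of a grid point, also $\mathbb Ee^2\le\epsilon|y|\eta_t$. Hence
$$\mathbb E(y+e)^4\le y^4+11\eta_t|y|^3\le(|y|+3\eta_t)^4.$$
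Thus $\|x_{t+1,i}\|_{L^4}\le\|x_{t,i}\|_{L^4}+4\eta_t$, and $\sum_t\eta_t\le2^{o(M)}$. ∎

### A.2 Proof of Lemma 3.2

Let $\Psi'_t=P_{t''-1}\cdots P_{t+1}$. By (2),
$$\Theta_{t''}-\Psi\Theta_{t'}\Psi^\top=\sum_{t'\le t<t''}\Psi_t'\,(2cAN_tA^\top)\,\Psi_t'^\top .$$
Bound $N_t$ above and below by $\theta_\pm D_t$, and use $2cAD_tA^\top=I-P_t^2+O(\epsilon^2)$. The sum $\sum_t\Psi'_t(I-P_t^2)\Psi_t'^\top$ telescopes to $I-\Psi\Psi^\top$. The total error is $O(T\epsilon^3)=o(\epsilon)$.

For the last claim, $\ell_{t,i}\le\eta_0$ gives $N_t\preceq(\|S\|+1)\eta_0D_t$. Apply the upper bound from time $0$. ∎

## B PROOF OF THEOREM 4.1

Let $v_1<\dots<v_K$ be the distinct spacings. Put $V_0=\{0\}$ and $V_k=\operatorname{span}\{a_i:u_i\le v_k\}$. Let $\Pi_k$ be the orthogonal projection onto $V_k\cap V_{k-1}^\perp$, and let $r_k$ be its rank. Then $\sum_k\Pi_k=I$.

A basis has at most $\dim V_k$ elements of spacing at most $v_k$. A basis built by successively extending bases of $V_1,V_2,\dots$ attains this number for every $k$. Summation by parts gives
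$$U_{\min}=\sum_kr_kv_k.\tag{8}$$

Under RN with $R=I$ we have $N_t=\Gamma D_t^2$. For an annealing, let $T_k$ be the first time with $\eta_t\le v_k/2$, or $T$ if there is none. From time $T_k$ on, every moving weight has its column in $V_{k-1}$. So $\Pi_kAD_t=0$ and $\Pi_kP_t=\Pi_k$, and $\Pi_k\Theta_t\Pi_k$ no longer changes. Therefore
$$\operatorname{tr}\Theta_T=\sum_k\operatorname{tr}(\Pi_k\Theta_{T_k}).\tag{9}$$

**Part (c).** For $t<T_k$, every nonzero realized step is at least $v_k/2$. If $u_i\ge v_k$, this holds because the step is a multiple of $u_i$. If $u_i<v_k$, it holds because $\eta_t>v_k/2$, the number $v_k/2$ lies in $u_i\mathbb Z$, and rounding is monotone.

Apply Lemma 3.2 on $[0,T_k)$ with $\theta_-=\Gamma v_k/2$. This interval contains the warm-up, so $\Psi\to0$. Hence $\operatorname{tr}(\Pi_k\Theta_{T_k})\ge\Gamma r_kv_k/2-o(\epsilon)$. Now use (8), (9) and Lemma 3.1.

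**Parts (a) and (b).** The times with $v_k/2<\eta_t\le v_k$ form an interval of length $\omega(1/\epsilon)$ that ends at $T_k$. On it, the moving weights are exactly those with $u_i\le v_k$, and their steps lie in $[v_k/2,v_k]$. So each $P_t$ is the identity on $V_k^\perp$ and has norm at most $1-\kappa\epsilon$ on $V_k$. The product $\Psi$ over the interval satisfies $\Pi_k\Psi\to0$.

Lemma 3.2 with $\theta_+=\Gamma v_k$, together with $\Theta_t=O(\epsilon)$, gives
$$\operatorname{tr}(\Pi_k\Theta_{T_k})\le\Gamma r_kv_k+o(\epsilon).$$
For a halving schedule, every moving weight has step exactly $v_k$ on this interval. We may then also take $\theta_-=\Gamma v_k$, and equality holds. Again (8), (9) and Lemma 3.1 finish the proof. ∎

## C PROOFS FOR SECTION 5

### C.1 Proof of Theorem 5.1

Put $G=AA^\top$. By Cauchy–Binet, a determinantal basis omits $i$ with probability
$$\frac{\det(G-a_ia_i^\top)}{\det G}=1-a_i^\top G^{-1}a_i .$$
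This gives the formula for $U_{\det}$.

Under SR, $D_t=\eta_tI$, and $N_t$ is diagonal with entries $(\Gamma-1)\eta_t^2+\mathbb E\ell_{t,i}^2$. Since $\ell_{t,i}$ is a nonnegative multiple of $u_i$, we have $\mathbb E\ell_{t,i}^2\ge u_i\eta_t$, with equality when $\eta_t\le u_i$. Every $\Psi_t$ is a polynomial in $G$, so (4) gives
$$\operatorname{tr}\Theta_T=\sum_i\sum_t2c\,(N_t)_{ii}\,a_i^\top\Psi_t^2a_i .\tag{10}$$

Since $\Psi_t^2-\Psi_{t-1}^2=2c\eta_tG\Psi_t^2+O(\epsilon^2)$, telescoping shows that
$$\sum_{t\ge t'}2c\eta_t\Psi_t^2=G^{-1}+o(1)\qquad\text{whenever }\sum_{t\ge t'}\eta_t\to\infty.\tag{11}$$
Taking $t'=0$ and using $(N_t)_{ii}\ge u_i\eta_t$ proves the lower bound.

Now let $t'$ begin a final stretch on which $\eta_t\le\min_iu_i$ and $\sum\eta_t\to\infty$. The terms $t<t'$ of (10) total $\operatorname{tr}(\Psi_{t'-1}\Theta_{t'}\Psi_{t'-1})=o(\epsilon)$. On the stretch,
$$(N_t)_{ii}=\eta_t\big(u_i+(\Gamma-1)\eta_t\big).$$
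Every slow annealing has such a stretch, so (11) gives equality when $\Gamma=1$. If the step on the stretch is constant, (11) and $\sum_ia_i^\top G^{-1}a_i=r$ give (3). ∎

### C.2 Proof of Corollary 5.2

Every basis has positive determinantal probability. So $U_{\min}\le U_{\det}$, with equality exactly when $u(B)$ is the same for all bases. By Theorems 4.1 and 5.1, it remains to characterize that case.

Let $i\ne j$ lie in a circuit $Z$, and extend $Z\setminus\{j\}$ to a basis $B$. Exchanging $i$ for $j$ gives another basis. If all bases have the same total spacing, then $u_i=u_j$.

Conversely, any two bases are connected by single exchanges, and the two indices in each exchange lie in a common circuit. So if $u_i$ is constant on circuits, all bases have the same total spacing. ∎

### C.3 Proof of Corollary 5.3

We have $\mathbb Eu_i=\epsilon\sum_{k\ge1}4^{-k}=\epsilon/3$, so $\mathbb EU_{\det}=r\epsilon/3$.

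Every $r$-set is a basis, so $U_{\min}$ is the sum of the $r$ smallest spacings. The $j$-th smallest $|\mu_i|$ has mean $j/(d+1)$, and $|\mu_i|\epsilon/2<u_i\le|\mu_i|\epsilon$. Hence
$$\frac{r(r+1)}{4(d+1)}\,\epsilon\ \le\ \mathbb EU_{\min}\ \le\ \frac{r(r+1)}{2(d+1)}\,\epsilon .\qquad∎$$

### C.4 Proof of Proposition 5.4

The Taylor coefficients of $\arcsin$ are nonnegative, and $\rho_j\ge0$. So $S=\sum_{m\ge1}\gamma_mR^{\circ m}$, where $R^{\circ m}$ is the entrywise power, $\gamma_m\ge0$, $\sum_m\gamma_m=\Gamma$ and $\gamma_1\ge2/\pi$.

By the Schur product theorem, $(\|R_F\|I-R_F)\circ R_F^{\circ(m-1)}\succeq0$. Hence $R_F^{\circ m}\preceq\|R_F\|I$, and so $S_F\preceq\Gamma\|R_F\|I$.

Under RN, (9) still holds, and only levels with $v_k\le u^\star$ have $r_k>0$. On the corresponding intervals in Appendix B, $D_t$ is supported on $F$. The proof of Theorem 4.1(b) then applies with $\theta_+=\Gamma\|R_F\|v_k$.

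Under SR, $S\succeq\frac2\pi R$ and the hypothesis give $ASA^\top\succeq AA^\top$. Therefore
$$AN_tA^\top\succeq A\operatorname{diag}(\mathbb E\ell_{t,i}^2)A^\top\succeq\eta_t\sum_iu_ia_ia_i^\top.$$
The lower bound follows from (4) and (11). ∎

## D PROOFS FOR SECTION 6

### D.1 Proof of Theorem 6.1

For signSGD under either rule, $N_t$ is diagonal with $(N_t)_{ii}=\mathbb E\ell_{t,i}^2\ge u_i(D_t)_{ii}$. Every $i$ with $\Pi a_i\ne0$ has $u_i\ge u^\star$. Put
$$\omega_t=c\sum_i(D_t)_{ii}\,|a_i|\,|\Pi a_i|,\qquad\Omega_t=\sum_{j>t}\omega_j .$$

We have $\|\Pi(P_j-I)\|\le\omega_j$ and $\Psi_t-I=\sum_{j>t}(P_j-I)P_{j-1}\cdots P_{t+1}$. Hence $\|\Pi\Psi_t-\Pi\|\le\Omega_t$, and so
$$|\Pi\Psi_ta_i|\ge|\Pi a_i|\,(1-\Omega_t/\alpha)_+ .$$
Using $|\Pi a_i|^2\ge\alpha|a_i||\Pi a_i|$ in (4),
$$\operatorname{tr}\Theta_T\ \ge\ 2c\sum_{t,i}(N_t)_{ii}\,|\Pi\Psi_ta_i|^2\ \ge\ 2\alpha u^\star\sum_t\omega_t\,(1-\Omega_t/\alpha)_+^2 .$$
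The last sum is a Riemann sum of mesh $O(\epsilon)$, and the warm-up makes $\Omega_0\to\infty$. It therefore converges to $\int_0^\alpha(1-y/\alpha)^2\,dy=\alpha/3$. ∎

### D.2 Proof of Proposition 6.2

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take $a_1=\lambda e_1$ and $a_2=(\sqrt{1-\alpha^2},\,\alpha)$. Choose $b$ so that the unique minimizer has $u_2=mu_1$, where $m\ge2$ is a power of two. Then $u^\star=u_2$ and $\Pi=e_2e_2^\top$, so the instance has the required value of $\alpha$.

After the warm-up, repeat one of the following blocks $M2^M$ times, and finish with $M2^M$ steps of size $u_1$.

- For (a), the block is one step of size $u_2/2+u_1/4$. The realized steps are $(u_2/2,\,u_2)$. Put $\gamma=\lambda^2/2$ and $\vartheta=\frac12$.
- For (b), the block is one step of size $u_2$ followed by $m^2$ steps of size $u_1$. The realized steps are $(u_2,u_2)$ once and $(u_1,0)$ thereafter. Put $\gamma=(m+1)\lambda^2$ and $\vartheta=2/(m+1)$.

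Let $E=e_1e_1^\top$, $J=a_2a_2^\top$ and $H=J+\gamma E$. In both cases, since $\Theta=O(\epsilon)$, one block of (2) maps
$$\Theta\ \mapsto\ \Theta-cu_2(H\Theta+\Theta H)+2cu_2^2\,(J+\vartheta\gamma E)+O(\epsilon^3).$$

Because $J$ and $E$ are orthogonal projections,
$$H\big(J+\gamma(I-E)\big)+\big(J+\gamma(I-E)\big)H=2(1+\gamma)J .$$
It follows that
$$X=\vartheta I+(1-\vartheta)\,\frac{J+\gamma(I-E)}{1+\gamma}$$
solves $HX+XH=2(J+\vartheta\gamma E)$. So $u_2X$ is a fixed point of the block map up to $O(\epsilon^3)$. Since $H\succ0$, the map contracts by a factor $1-\kappa\epsilon$. After the repetitions, $\Theta=u_2X+o(\epsilon)$.

The final steps leave $\Theta_{22}$ unchanged, and by Lemma 3.2 they bring $\Theta_{11}$ to $u_1+o(\epsilon)$. Hence
$$\frac{\mathcal C}{u^\star}\ \longrightarrow\ \frac1m+\vartheta+(1-\vartheta)\,\frac{\alpha^2+\gamma}{1+\gamma}.$$
Choosing $m$ large and then $\lambda$ small gives (a) and (b) on the same instance. ∎
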